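# The Subdifferential of a Locally Lipschitz Pseudoconvex Function on Its Set of Minimizers

Claude

*Autonomous unpublished manuscript*

An example in [6] shows that the Clarke subdifferential of a Lipschitz pseudoconvex function can vary along the set of minimizers in a way that is impossible for convex functions. We ask which variations can occur. Let $S$ be a nonempty closed convex subset of a separable Banach space. We prove that a multivalued map on $S$ is the restriction of the Clarke subdifferential of a locally Lipschitz pseudoconvex function with set of minimizers $S$ if and only if two conditions hold. Its values are weak$^*$ compact convex sets lying between $\{0\}$ and the normal cone, and it is locally bounded and weak$^*$ upper semicontinuous with respect to an explicit seminorm attached to $S$. The same is true for bounded $S$ in every space with an equivalent locally uniformly rotund norm. A uniform version of the problem, in which only the minimizers having a nonzero subgradient are prescribed, characterizes the Banach spaces with an equivalent norm that is locally uniformly rotund on a dense set.

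*Keywords:* Pseudoconvex function, Clarke subdifferential, pseudomonotone$_*$ map, locally uniformly rotund norm

*2020 Mathematics Subject Classification:* 26B25, 46B03, 49J52, 90C26

## 1. Introduction: subgradients at the minimizers

Throughout the paper $\mathbb X\neq\{0\}$ is a real Banach space with dual $\mathbb X^*$. We write $B(x,\rho)$ for open balls, $B_{\mathbb X}$ for the closed unit ball, $d(x,A)$ for the distance from a set, and $N(x,S)$ for the normal cone to a convex set. For a locally Lipschitz function $f:\mathbb X\to\mathbb R$, the *Clarke directional derivative* and the *Clarke subdifferential* are

$$f^\circ(x,v)=\limsup_{(y,s)\to(x,0^+)}\frac{f(y+sv)-f(y)}{s},\qquad \partial^\circ f(x)=\{x^*: \langle x^*,v\rangle\le f^\circ(x,v),\ \forall v\in\mathbb X\}.$$

Such a function is *pseudoconvex* if $f(y)\ge f(x)$ whenever $\langle x^*,y-x\rangle\ge0$ for some $x^*\in\partial^\circ f(x)$. Equivalently, $f$ is quasiconvex and $0\in\partial^\circ f(x)$ holds only at global minimizers [1, Theorem 4.1].

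When a continuous convex function is minimized over a closed convex set $C$, the multiplier set $\partial f(x)\cap-N(x,C)$ is the same at all solutions [5]. The reason is that subgradients can be transferred from one solution to another. A version of this transfer for pseudomonotone maps was proposed in [8]. In the terminology of [6], a pseudomonotone map $T$ is *s–pseudomonotone$_*$* if, for all $x^*\in T(x)$ and $y^*\in T(y)$,

$$\langle x^*,y-x\rangle=\langle y^*,x-y\rangle=0\quad\Longrightarrow\quad ky^*\in T(x)\ \text{ for some }k>0.\tag{1}$$

The following fact is contained in a theorem of Hadjisavvas and Schaible.

**Theorem 1.1 ([14]).** *If $f$ is locally Lipschitz and pseudoconvex, then $T=\partial^\circ f$ is pseudomonotone, and (1) holds whenever $x$ is not a global minimizer.*

Castellani and Giuli [6] showed that the exception is real. They constructed a function on $\mathbb R^2$ whose minimizers form a segment and compared an endpoint with the midpoint. They also recovered the constancy of the multiplier set after enlarging the subdifferential. At a global minimizer, however, the enlargement is the whole normal cone to $\operatorname{argmin}f$, so it retains no other information on the subgradients. This suggests the following object.

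**Definition 1.2.** Let $S\subseteq\mathbb X$ be nonempty, closed and convex. A map $T:S\rightrightarrows\mathbb X^*$ is a *trace* if there is a locally Lipschitz pseudoconvex function $f:\mathbb X\to\mathbb R$ such that

i) $\operatorname{argmin}f=S$,

ii) $\partial^\circ f(x)=T(x)$ for every $x\in S$.

Which maps are traces? In Section 2 we find necessary conditions, valid in every Banach space. One of them is upper semicontinuity in a topology which can be weaker than that of the norm. Section 3 contains a construction of pseudoconvex functions. In Section 4 we use it to show that the necessary conditions are sufficient when $\mathbb X$ is separable, and also when $S$ is bounded and $\mathbb X$ has an equivalent locally uniformly rotund norm. In these cases no other relation links the subgradients at different minimizers. Section 5 shows that in nonseparable spaces the answer depends on the geometry of the space.

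Other descriptions of solution sets, such as those in [15] and [19], concern continuously differentiable functions or the conic Greenberg–Pierskalla subdifferential, and do not detect the phenomenon studied here. Lipschitz functions with prescribed or very large subdifferentials are constructed in [2], [3] and [9], with no requirement that the sublevel sets be convex. Rotundity has been related to a different problem on quasiconvex functions, that of extension, in [12]. We are not aware of an earlier characterization of traces, even in $\mathbb R^2$.

We use freely the calculus of convex functions [21] and three facts from [7]: $f^\circ(x,\cdot)$ is the support function of $\partial^\circ f(x)$, the function $f^\circ(\cdot,v)$ is upper semicontinuous, and Lebourg's mean value theorem holds.

## 2. The concept of admissible map

The *barrier cone* $\operatorname{bar}S$ consists of the functionals that are bounded above on $S$. Put

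$$\mathbb Y_S=\operatorname{bar}S-\operatorname{bar}S,\qquad p_S(v)=\sup\{\langle x^*,v\rangle: x^*\in\mathbb Y_S,\ \|x^*\|\le1\}.$$

Then $p_S\le\|\cdot\|$ is a seminorm, and its kernel is the lineality space $\operatorname{lin}S=\{v:S+\mathbb Rv\subseteq S\}$. If $S$ is bounded, $p_S$ is the norm. If $\mathbb X$ is reflexive, $\mathbb Y_S$ is norm dense in $(\operatorname{lin}S)^\perp$, so $p_S(v)=d(v,\operatorname{lin}S)$.

In general $p_S$ is smaller. On $c_0$ there is a sequence of unit functionals $b_n^*$ which separates points but whose span is not norming [11]. The polar of $S=\{x:|\langle b_n^*,x\rangle|\le n,\ \forall n\}$ is the norm closed absolutely convex hull of the null sequence $(b_n^*/n)$. Hence $p_S$ is a norm strictly weaker than the original one.

**Definition 2.1.** A map $T:S\rightrightarrows\mathbb X^*$ is *admissible* if

i) each $T(x)$ is convex and weak$^*$ compact, and $0\in T(x)\subseteq N(x,S)$,

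ii) in the topology induced by $p_S$ on $S$, the map $T$ is locally bounded and, for every $v\in\mathbb X$, the function $\sigma_T(x,v)=\max\{\langle x^*,v\rangle:x^*\in T(x)\}$ is upper semicontinuous in $x$.

Given i) and local boundedness, the last requirement is equivalent to the closedness of the graph in $(S,p_S)\times(\mathbb X^*,w^*)$, by Alaoglu's theorem and separation. It forces $T(x)=T(y)$ when $x-y\in\operatorname{lin}S$.

**Theorem 2.2.** *In every Banach space, every trace is admissible.*

**Proof.** Let $f$ be as in Definition 1.2, and fix $x\in S$ and $w\in\mathbb X$. Quasiconvexity gives $f(w'+s(x-w'))\le f(w')$ for all $w'$ and $s\in[0,1]$. Since $f$ is Lipschitz near $w$, it follows that $f^\circ(w,x-w)\le0$. Thus $\partial^\circ f(w)\subseteq\operatorname{bar}S$ for every $w$, and $\partial^\circ f(w)\subseteq N(w,S)$ for $w\in S$. The rest of i) is standard.

In the norm topology, $\partial^\circ f$ is locally bounded and $f^\circ(\cdot,v)$ is upper semicontinuous. Hence ii) follows once we show that

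$$p_S(y-x)<\rho\quad\Longrightarrow\quad f^\circ(y,v)\le\sup_{w\in B(x,2\rho)}f^\circ(w,v).\tag{2}$$

Let $p_S(y-x)<\rho$. Take $\eta>0$, $s>0$ with $s\|v\|<\rho$, and $u^*\in\partial^\circ f(y+sv)$. Consider the closed convex sets

$$K=\{w:f(w)\le f(y)+\eta\},\qquad H=\{w:\langle u^*,w-y\rangle\ge0\}.$$

Since $y\in H\cap\operatorname{int}K$, the formula for the conjugate of a sum gives $\operatorname{bar}(K\cap H)=\operatorname{bar}K+\operatorname{bar}H$. This cone is contained in $\mathbb Y_S$, because $K\supseteq S$ and $\operatorname{bar}H=-\mathbb R_+u^*$.

If $K\cap H$ were disjoint from $B(x,\rho)$, some unit functional $x^*$ would satisfy $\sup_{K\cap H}x^*\le\langle x^*,x\rangle-\rho$. Then $x^*\in\mathbb Y_S$ and $\langle x^*,x-y\rangle\ge\rho$, a contradiction. So there is $y'\in K\cap H\cap B(x,\rho)$.

Since $y'\in H$, pseudoconvexity at $y+sv$ gives $f(y+sv)\le f(y'+sv)$. Since $y'\in K$, the mean value theorem yields

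$$f(y+sv)-f(y)\le f(y'+sv)-f(y')+\eta\le s\sup_{w\in B(x,2\rho)}f^\circ(w,v)+\eta.$$

Let $\eta\to0$. The resulting estimate holds on the norm open set $\{y:p_S(y-x)<\rho\}$, which proves (2). $\square$

## 3. The steepening of a convex function

We start from a convex function which is flat on $S$ and make it steep on thin regions that accumulate at $S$. After a translation we assume $0\in S$, and we write $d=d(\cdot,S)$.

Let $q:\mathbb X\to\mathbb R$ be convex and 1–Lipschitz, with $q\le-1$ on $S$. It will be chosen in Section 4. Define

$$r=\sqrt{d^2+q^2},\qquad g=r+q.$$

Since $q\le d-1$, we have $r\ge1/2$. Moreover

$$d^2=g\,(g-2q).\tag{3}$$

**Lemma 3.1.** *The function $g$ is convex, Lipschitz and nonnegative, and it vanishes exactly on $S$. Every $z^*\in\partial g(z)$ has the form*

$$z^*=\frac{d(z)\,d^*+g(z)\,q^*}{r(z)},\qquad d^*\in\partial d(z),\ q^*\in\partial q(z),\tag{4}$$

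*and for every $y\in\mathbb X$*

$$g(y)-g(z)-\langle z^*,y-z\rangle\ge\frac{g(z)}{r(z)}\big(q(y)-q(z)-\langle q^*,y-z\rangle\big).\tag{5}$$

*If $d(z)\le1/2$, then*

$$g(z)\le d(z)^2\quad\text{and}\quad\|z^*\|\le3d(z).\tag{6}$$

**Proof.** We have $g=\Theta(d,q)$, where $\Theta(a,b)=\sqrt{(a^+)^2+b^2}+b$. The function $\Theta$ is convex, Lipschitz, nonnegative, nondecreasing in each variable, and continuously differentiable where the square root is positive. Its gradient at $(d(z),q(z))$ is $(d(z),g(z))/r(z)$. The chain rule gives (4), and the gradient inequality for $\Theta$ gives (5). The zero set of $g$ is $S$ by (3) and because $q<0$ on $S$.

If $d(z)\le1/2$, then $q(z)\le-1/2$, and (3) gives $g(z)\le d(z)^2$. By (4), $\|z^*\|\le2(d(z)+g(z))\le3d(z)$. $\square$

For $z^*\in\partial g(z)$ and $\delta>0$, consider the *cap*

$$E(z,z^*,\delta)=\{y:g(y)\le g(z)+\langle z^*,y-z\rangle+\delta\}.$$

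Let $I$ be an arbitrary index set. Suppose that for each $i\in I$ we are given an integer $k_i\ge1$, a point $z_i$, a functional $z_i^*\in\partial g(z_i)$ and numbers $\lambda_i,\delta_i$. Writing $t_i=2^{-k_i}$ and $u_i^*=\lambda_iz_i^*$, we require

$$g(z_i)=t_i,\qquad\lambda_i\ge1,\qquad\|u_i^*\|\le k_i,\qquad0<\delta_i\le t_i/2.$$

Put $E_i=E(z_i,z_i^*,\delta_i)$ and

$$a_i(y)=t_i+\langle z_i^*,y-z_i\rangle,\qquad\varphi_i(s)=t_i+\min\Big\{\lambda_i(s-t_i),\ \delta_i+\frac{s-t_i}{2}\Big\},\qquad h_i=\varphi_i\circ a_i.$$

The *steepening* of $g$ is the function

$$f=\max\Big\{g,\ \sup_{i\in I}h_i\Big\}.$$

Each $\varphi_i$ is increasing, with slopes $\lambda_i$ and $1/2$. Its definition shows that

$$\varphi_i(s)>s\quad\Longrightarrow\quad t_i<s<\varphi_i(s)<\min\{s+\delta_i,2t_i\}.$$

In particular $\varphi_i(s)\le2s$ for $s\ge0$. Since $a_i\le g$, we obtain $g\le f\le2g$ and

$$V_i:=\{h_i>g\}\subseteq E_i\cap\{t_i<g<2t_i\}.\tag{7}$$

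For an open ball $U$, let $I(U)=\{i:V_i\cap U\ne\emptyset\}$ and let $\ell(U)$ be the Lipschitz constant of $g$ on $U$. Only the indices in $I(U)$ affect $f$ on $U$, and $h_i(y+v)-h_i(y)\le\langle u_i^*,v\rangle^+$. Hence

$$f(y+v)-f(y)\le\max\Big\{\ell(U)\|v\|,\ \sup_{i\in I(U)}\langle u_i^*,v\rangle\Big\},\qquad y,\,y+v\in U.\tag{8}$$

**Lemma 3.2.** *Suppose that every point of $S$ is the center of a ball $U$ for which $\{u_i^*:i\in I(U)\}$ is bounded. Then $f$ is locally Lipschitz and pseudoconvex, $\operatorname{argmin}f=S$, and $u_i^*\in\partial^\circ f(z_i)$ for every $i\in I$. If the whole family $(u_i^*)$ is bounded, $f$ is Lipschitz.*

**Proof.** The equality $\operatorname{argmin}f=S$ follows from $g\le f\le2g$.

*Lipschitz continuity.* A point outside $S$ is the center of a ball $U$ on which $g$ has a positive lower bound. By (7), the integers $k_i$ with $i\in I(U)$ are bounded, and hence so are the corresponding $u_i^*$. Both Lipschitz assertions now follow from (8).

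*Quasiconvexity.* Each $h_i$ is an increasing function of an affine function. Thus $f$ is a supremum of quasiconvex functions.

*Pseudoconvexity.* We claim that

$$f((1-s)y)\le(1-s/4)f(y),\qquad y\in\mathbb X,\ s\in[0,1].\tag{9}$$

Since $g(0)=0$, we have $g((1-s)y)\le(1-s)f(y)$ and $a_i((1-s)y)\le(1-s)a_i(y)$. If $a_i(y)<0$, then $h_i((1-s)y)\le\varphi_i(0)\le0$. If $a_i(y)\ge0$, then $h_i(y)\le2a_i(y)$ and

$$h_i((1-s)y)\le h_i(y)-\frac s2a_i(y)\le(1-s/4)h_i(y).$$

This proves (9). Applying (9) at the points near $y$ and using the local Lipschitz property, we get $f^\circ(y,-y)\le-f(y)/4$. Therefore $0\notin\partial^\circ f(y)$ for $y\notin S$, and the quasiconvex function $f$ is pseudoconvex.

*The prescribed subgradients.* The number $g(z_i)$ is a power of 2, so by (7) the point $z_i$ belongs to no $V_j$. Hence $f(z_i)=t_i$. For $y$ near $z_i$ we have

$$f(y)\ge h_i(y)=t_i+\langle u_i^*,y-z_i\rangle,$$

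and so $u_i^*\in\partial^\circ f(z_i)$. $\square$

## 4. The characterization of traces

A norm $|\cdot|$ is *locally uniformly rotund* (LUR) *at* $z\ne0$ if

$$|y_m|\to|z|\quad\text{and}\quad|y_m+z|\to2|z|\tag{10}$$

imply $y_m\to z$. It is LUR if this holds at every $z\neq0$. All separable spaces and all reflexive spaces have an equivalent LUR norm [13].

Two lemmas precede the main theorem. The first chooses $q$ so that the caps are small in a suitable sense. We keep the assumption $0\in S$.

**Lemma 4.1.**

i) *Let $S$ be bounded, let $|\cdot|\le\|\cdot\|$ be an equivalent norm, and let $q(y)=\sqrt{1+|y|^2}-c$, with $c$ so large that $q\le-1$ on $S$. If $|\cdot|$ is LUR at $z\notin S$ and $z^*\in\partial g(z)$, then $\operatorname{diam}E(z,z^*,\delta)\to0$ as $\delta\to0$.*

ii) *Let $\mathbb X$ be separable. Then $q$ can be chosen so that for all $z\notin S$, $z^*\in\partial g(z)$, $w\in\mathbb X$ and $\varepsilon>0$ there is $\delta>0$ with*

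$$p_S(z-w)\le\|y-w\|+\varepsilon,\qquad\forall y\in E(z,z^*,\delta).$$

**Proof.** Let $z\notin S$ and $y_m\in E(z,z^*,\delta_m)$ with $\delta_m\to0$. By (5), for any choice of $q$,

$$q(y_m)-q(z)-\langle q^*,y_m-z\rangle\to0.\tag{11}$$

We shall use the fact that if a strictly convex function of one real variable has a minimizer, all its minimizing sequences converge to it.

i) Put $\psi(s)=\sqrt{1+s^2}$. Then $q^*=\psi'(|z|)j^*$, where $j^*$ is a subgradient of $|\cdot|$ at $z$. The expression in (11) is the sum of the nonnegative terms

$$\psi(|y_m|)-\psi(|z|)-\psi'(|z|)(|y_m|-|z|)\qquad\text{and}\qquad\psi'(|z|)\big(|y_m|-\langle j^*,y_m\rangle\big).$$

Since $z\ne0$, we deduce that $|y_m|\to|z|$ and $\langle j^*,y_m\rangle\to|z|$. Thus (10) holds and $y_m\to z$.

ii) By separability, countably many functionals in the unit ball of $\mathbb Y_S$ suffice to compute $p_S$ on all of $\mathbb X$. Hence there are $b_n^*\in\operatorname{bar}S$ with $\|b_n^*\|\le1$ such that $\mathbb Y_S$ can be replaced by their span in the definition of $p_S$. Put $\theta(s)=\log(1+e^s)$ and

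$$q(y)=-2+\sum_{n\ge1}2^{-n}\,\theta\Big(\langle b_n^*,y\rangle-\sup_Sb_n^*\Big).$$

This function is finite, convex and 1–Lipschitz, and $q\le-2+\log2<-1$ on $S$. It is Gâteaux differentiable term by term. The expression in (11) is therefore a series of nonnegative terms, and the strict convexity of $\theta$ gives $\langle b_n^*,y_m-z\rangle\to0$ for every $n$.

Choose $x^*$ in the span of the $b_n^*$ with $\|x^*\|\le1$ and $\langle x^*,z-w\rangle>p_S(z-w)-\varepsilon/2$. For small $\delta$ we have $|\langle x^*,y-z\rangle|\le\varepsilon/2$ on the whole cap, and the assertion follows. $\square$

The second lemma shows that each nonzero normal to $S$ can be approximated on all sufficiently low dyadic levels of $g$.

**Lemma 4.2.** *Let $x\in S$ and $0\ne x^*\in N(x,S)$. For every sufficiently large $k$ there are $z\in\mathbb X$, $z^*\in\partial g(z)$ and $\lambda\ge1$ such that*

$$g(z)=2^{-k},\qquad\|\lambda z^*\|\le k,\qquad\|z-x\|<1/k,\qquad\|\lambda z^*-x^*\|<1/k.\tag{12}$$

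**Proof.** Let $D=\{y:g(y)\le2^{-k},\ \|y-x\|\le1\}$. By (3), for $y\in D$,

$$\langle x^*,y-x\rangle\le\|x^*\|\,d(y)\le\|x^*\|\sqrt{2^{-k}(3+2|q(x)|)}=:\varepsilon_k^2.$$

The Brøndsted–Rockafellar theorem [4], applied to the indicator function of $D$, provides $z\in D$ and $u^*\in N(z,D)$ with $\|z-x\|\le\varepsilon_k$ and $\|u^*-x^*\|\le\varepsilon_k$.

For large $k$ we have $\varepsilon_k<\min\{1/k,\|x^*\|/2\}$ and $\|u^*\|\le k$. Then $z\in B(x,1)$, so $u^*$ is a nonzero normal to $\{g\le2^{-k}\}$ at $z$. Since $g(0)<2^{-k}$, it follows that $g(z)=2^{-k}$ and $u^*=\lambda z^*$ with $\lambda>0$ and $z^*\in\partial g(z)$. Finally $\|z^*\|\le3/k$ by (6), while $\|u^*\|\ge\|x^*\|/2$. Hence $\lambda\ge1$ for large $k$. $\square$

**Theorem 4.3.** *Let $S\subseteq\mathbb X$ be nonempty, closed and convex. Suppose that one of the following holds:*

a) *$\mathbb X$ is separable;*

b) *$S$ is bounded and $\mathbb X$ has an equivalent LUR norm.*

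*Then $T:S\rightrightarrows\mathbb X^*$ is a trace if and only if it is admissible.*

*Moreover the function $f$ can be chosen so that $0\le f(y)\le2d(y,S)^2$ whenever $d(y,S)\le1/2$, and so that it is Lipschitz on $\mathbb X$ if $T$ is bounded. In particular $f$ is then Fréchet differentiable at each of its minimizers.*

**Proof.** Necessity is Theorem 2.2. Let $T$ be admissible, assume $0\in S$, and choose $q$ according to Lemma 4.1.

Let $I$ be the set of all tuples $i=(k,z,z^*,\lambda,x,x^*)$ satisfying (12), where $k\ge1$ is an integer, $z^*\in\partial g(z)$, $\lambda\ge1$, $x\in S$ and $x^*\in T(x)$. The entries of $i$ are denoted by $k_i,z_i,\dots,x_i^*$.

In case b) choose $\delta_i\le t_i/2$ so that $\operatorname{diam}E_i\le1/k_i$. In case a) fix a dense sequence $(w_j)$ in $\mathbb X$ and choose $\delta_i\le t_i/2$ so that

$$p_S(z_i-w_j)\le\|y-w_j\|+1/k_i,\qquad\forall y\in E_i,\ \forall j\le k_i.\tag{13}$$

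Let $f$ be the corresponding steepening of $g$.

Fix $x\in S$ and $\varepsilon\in(0,1/2]$. We claim that there is a ball $U\subseteq B(x,\varepsilon)$, centered at $x$, such that

$$p_S(x_i-x)\le5\varepsilon\quad\text{and}\quad\|u_i^*-x_i^*\|\le\varepsilon,\qquad\forall i\in I(U).\tag{14}$$

Take an integer $m\ge1/\varepsilon$. In case a) take it so large that $\|w_j-x\|\le\varepsilon$ for some $j\le m$. Choose $U$ so that $g<2^{-m}$ on $U$. If $y\in U\cap V_i$, then (7) gives $y\in E_i$ and $k_i>m$. In case b) this implies $\|z_i-x\|\le2\varepsilon$. In case a), by (13),

$$p_S(z_i-x)\le p_S(z_i-w_j)+\varepsilon\le\|y-w_j\|+2\varepsilon\le4\varepsilon.$$

In both cases (14) follows from (12).

Since $T$ is locally bounded with respect to $p_S$, (14) with a small $\varepsilon$ verifies the hypothesis of Lemma 3.2. So $f$ is locally Lipschitz and pseudoconvex, with $\operatorname{argmin}f=S$. Furthermore (6), (8) and (14) give

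$$f^\circ(x,v)\le3\varepsilon\|v\|+\sup\{\sigma_T(x',v):x'\in S,\ p_S(x'-x)\le5\varepsilon\},$$

where we used $\sigma_T\ge0$. Letting $\varepsilon\to0$ we obtain $f^\circ(x,v)\le\sigma_T(x,v)$ for every $v$. Hence $\partial^\circ f(x)\subseteq T(x)$.

For the opposite inclusion, $0\in\partial^\circ f(x)$ because $x$ is a minimizer. If $0\ne x^*\in T(x)$, Lemma 4.2 provides a sequence of indices along which $z_i\to x$ and $u_i^*\to x^*$ in norm. Since $u_i^*\in\partial^\circ f(z_i)$, we get $x^*\in\partial^\circ f(x)$.

The last assertions follow from $f\le2g$, from (6), and from the bound $\|u_i^*\|\le\|x_i^*\|+1$. $\square$

We now return to the problem

$$\min\{f(x):x\in C\},\tag{15}$$

where $C$ is closed and convex. Call it *degenerate* if $C$ contains a global minimizer of $f$. This is the case in which Theorem 1.1 does not allow subgradients to be transferred between solutions.

**Corollary 4.4.** *Let $\mathbb X$ and $S$ be as in Theorem 4.3, with $S\subseteq C$. For a map $M:S\rightrightarrows\mathbb X^*$ the following are equivalent:*

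i) *there is a locally Lipschitz pseudoconvex function $f$ such that (15) is degenerate, has solution set $S$, and $M(x)=\partial^\circ f(x)\cap-N(x,C)$ for all $x\in S$;*

ii) *$M$ is admissible and $M(x)\subseteq-N(x,C)$ for all $x\in S$.*

**Proof.** If ii) holds, apply Theorem 4.3 to $M$.

If i) holds, then $S\subseteq S':=\operatorname{argmin}f$, so $p_{S'}\le p_S$. By Theorem 2.2 the restriction of $\partial^\circ f$ to $S$ is admissible. The weak$^*$ closed convex cone $P=N(x,S)\cap-N(x,C)$ does not depend on $x\in S$, since it consists of the functionals attaining their minimum over $C$ at every point of $S$. Thus $M(x)=\partial^\circ f(x)\cap P$, and intersection with $P$ preserves admissibility. $\square$

We can also identify the sets of minimizers which support a counterexample of the kind given in [6].

**Corollary 4.5.** *Let $\mathbb X$ and $S$ be as in Theorem 4.3. There is a locally Lipschitz pseudoconvex function with set of minimizers $S$ whose subdifferential is not s–pseudomonotone$_*$ if and only if some nonzero functional attains its maximum over $S$ at two points $x,y$ with $x-y\notin\operatorname{lin}S$.*

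**Proof.** Suppose that $y^*$ is such a functional. Let $T$ be the segment $[0,y^*]$ on $y+\operatorname{lin}S$, and $\{0\}$ elsewhere on $S$. This map is admissible, hence a trace, and it violates (1) with $x^*=0$.

Conversely, suppose that (1) fails for $\partial^\circ f$. Theorem 1.1 gives $x\in S$, and pseudoconvexity gives $y\in S$. Then $y^*\ne0$, and $y^*$ attains its maximum over $S$ at both points. Since $\partial^\circ f(x)\ne\partial^\circ f(y)$, Theorem 2.2 shows that $x-y\notin\operatorname{lin}S$. $\square$

**Example 4.6.** In $\mathbb R^3$ let $C=S=[0,\pi]\times\{0\}\times\{0\}$ and

$$M(s,0,0)=\{\lambda(0,\cos s,\sin s):0\le\lambda\le1\}.$$

By Theorem 4.3 this is the multiplier map of a Lipschitz pseudoconvex function. Every solution has nonzero multipliers, but no two solutions share one, even up to a positive factor.

## 5. The nonseparable case

Without separability, the boundedness of $S$ cannot be omitted from Theorem 4.3, even in a Hilbert space.

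**Example 5.1.** Let $\Gamma$ be uncountable and let $S$ be the positive cone of $\ell_2(\Gamma)$, with unit vectors $e_\gamma$. Here $p_S$ is the norm. Let $f$ be locally Lipschitz and pseudoconvex with $\operatorname{argmin}f=S$.

Each $e_\gamma$ is a recession direction of every nonempty sublevel set, so $f(y+e_\gamma)\le f(y)$. If $y^*\in\partial^\circ f(y)$, pseudoconvexity gives the opposite inequality for all $\gamma$ outside the countable support of $y^*$. Now $f^\circ(0,v)$ is the limit of a sequence of difference quotients, which involves only countably many points. Therefore $f^\circ(e_\gamma,v)\ge f^\circ(0,v)$ for all but countably many $\gamma$. Consequently the admissible map equal to $[0,-e_{\gamma_0}]$ at the origin and to $\{0\}$ elsewhere is not a trace.

For bounded sets, we show that a form of rotundity is necessary if the subgradients are required to decay uniformly.

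**Definition 5.2.** Let $f$ be locally Lipschitz with $\operatorname{argmin}f=S$, and let $A\subseteq S$ be nonempty and closed. We say that $f$ is *flat away from $A$* if for every $\varepsilon>0$ there is $\delta>0$ such that

$$d(y,S)<\delta,\quad d(y,A)\ge\varepsilon,\quad y^*\in\partial^\circ f(y)\qquad\Longrightarrow\qquad\|y^*\|\le\varepsilon.$$

This implies that $\partial^\circ f=\{0\}$ on $S\setminus A$. For compact $S\subseteq\mathbb R^n$ the two properties are equivalent.

**Theorem 5.3.** *For a Banach space $\mathbb X$ the following are equivalent:*

i) *$\mathbb X$ has an equivalent norm which is LUR at every point of a dense set;*

ii) *for every bounded closed convex set $S$ and every nonempty closed $A\subseteq S$ there is a Lipschitz pseudoconvex function $f$ with $\operatorname{argmin}f=S$, flat away from $A$, such that $\partial^\circ f(x)=N(x,S)\cap B_{\mathbb X^*}$ for all $x\in A$;*

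iii) *for every nonempty closed subset $A$ of the unit sphere there is a locally Lipschitz pseudoconvex function $f$ with $\operatorname{argmin}f=B_{\mathbb X}$, flat away from $A$, such that $\partial^\circ f(x)\ne\{0\}$ for all $x\in A$.*

**Proof.** *i) implies ii).* Assume $0\in S$ and choose $q$ as in Lemma 4.1 i). The set $G$ of points at which the equivalent norm is LUR is dense and invariant under positive dilations. Let $I$ consist of all triples $i=(k,z,z^*)$ with

$$z\in G,\qquad g(z)=2^{-k},\qquad d(z,A)<1/k,\qquad z^*\in\partial g(z),\qquad\|z^*\|\le1.$$

Put $\lambda_i=1/\|z_i^*\|$ and choose $\delta_i\le t_i/2$ so that $\operatorname{diam}E_i\le1/k_i$. By Lemma 3.2 the steepening $f$ is Lipschitz and pseudoconvex, with $\operatorname{argmin}f=S$.

Given $\varepsilon>0$, take $0<\delta\le\min\{\varepsilon/3,1/4\}$ with $4\delta^2\le2^{-3/\varepsilon}$. Let $d(y)<\delta$ and $d(y,A)\ge\varepsilon$. If there were $w\in B(y,\delta)\cap V_i$, we would have $2\varepsilon/3<d(w,A)<2/k_i$, so $k_i<3/\varepsilon$. Then (7) would give $g(w)>4\delta^2$, contradicting (6). Hence $f=g$ near $y$, and the subgradients at $y$ have norm at most $3\delta\le\varepsilon$. Thus $f$ is flat away from $A$.

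Let $x\in A$. Theorem 2.2, (6) and (8) give $\partial^\circ f(x)\subseteq N(x,S)\cap B_{\mathbb X^*}$. For the converse take $x^*$ in the latter set and $v\in\mathbb X$, and put $c=\langle x^*,v\rangle$. We must show that $f^\circ(x,v)\ge c$, and we may assume $c>0$.

For $s>0$ we have $d(x+sv)\ge cs$. So the convex function $s\mapsto g(x+sv)$ increases from $0$ to $+\infty$, and it takes the value $2^{-k}$ at some $s_k>0$. By (3), $s_k=O(2^{-k/2})$. The level set $\{g=2^{-k}\}$ is the set on which the continuous Minkowski functional of $\{g\le2^{-k}\}$ equals 1. Hence $G$ meets it in a dense subset, and we can choose $z_k\in G$ with

$$g(z_k)=2^{-k},\qquad\|z_k-x-s_kv\|\le s_k/k.$$

Take $z_k^*\in\partial g(z_k)$. For large $k$ the triple $(k,z_k,z_k^*)$ belongs to $I$, so $u_k^*=z_k^*/\|z_k^*\|\in\partial^\circ f(z_k)$.

Let $d_k^*\in\partial d(z_k)$ be as in (4). It has norm one, and $g(z_k)/d(z_k)\to0$ by (6). Therefore $\|u_k^*-d_k^*\|\to0$. Moreover

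$$s_k\langle d_k^*,v\rangle\ge\langle d_k^*,z_k-x\rangle-s_k/k\ge d(z_k)-s_k/k\ge(c-2/k)s_k.$$

It follows that $f^\circ(x,v)\ge\limsup_kf^\circ(z_k,v)\ge c$.

*ii) implies iii).* Take $S=B_{\mathbb X}$ and use the Hahn–Banach theorem.

*iii) implies i).* We combine countably many convex sets into a single norm, as is customary in renorming theory [13], [17]. Let $\Sigma$ be the unit sphere. Let $A_n$ be a maximal subset of $\Sigma$ whose points have mutual distances at least $1/n$, and let $f_n$ be given by iii) for $A_n$, with minimum value $0$.

Let $(\nu_j)$ enumerate the norm $\|\cdot\|$ and the Minkowski functionals of the sets $\{f_n\le t\}$, with $n\ge1$ and $t>0$ rational. These functions are sublinear and $0\le\nu_j\le\|\cdot\|$. Hence

$$|y|^2=\sum_{j\ge1}2^{-j}\big(\nu_j(y)^2+\nu_j(-y)^2\big)$$

defines an equivalent norm. Suppose that $z$ and $(y_m)$ satisfy (10). From

$$2\nu_j(z)^2+2\nu_j(y_m)^2-\nu_j(z+y_m)^2\ge(\nu_j(z)-\nu_j(y_m))^2$$

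and the same inequality for $-z,-y_m$, we get $\nu_j(y_m)\to\nu_j(z)$ and $\nu_j((z+y_m)/2)\to\nu_j(z)$. By convexity,

$$\sup_{w\in[z,y_m]}|\nu_j(w)-\nu_j(z)|\to0\qquad\text{for every }j.\tag{16}$$

Let $O_n$ be the set of $z\in\Sigma$ for which (10) implies $\limsup_m\|y_m-z\|\le1/n$. We claim that $A_n$ lies in the closure of the interior of $O_n$ relative to $\Sigma$. This will finish the proof. Indeed the sets $O_n$ decrease and $\bigcup_{n'\ge n}A_{n'}$ is dense in $\Sigma$, so each $O_n$ has dense interior. By Baire's theorem $\bigcap_nO_n$ is dense in $\Sigma$, and $|\cdot|$ is LUR at every positive multiple of its points.

To prove the claim fix $n$ and $a\in A_n$. Write $f=f_n$, and let $\mu_t$ be the Minkowski functional of $\{f\le t\}$. A nonzero $a^*\in\partial^\circ f(a)$ is normal to $B_{\mathbb X}$ at $a$, so $f^\circ(a,a)\ge\|a^*\|>0$. Choose

$$0<\varepsilon<\min\{f^\circ(a,a),\,1/(4n)\},$$

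and let $\delta\le\varepsilon$ be given by Definition 5.2.

For $z\in\Sigma$ the function $s\mapsto f(sz)$ vanishes on $[0,1]$. By pseudoconvexity and the mean value theorem it is strictly increasing on $[1,+\infty)$. Thus, for $s,t>0$, we have $f(sz)=t$ if and only if $s\mu_t(z)=1$.

Let $W$ be the set of $z\in\Sigma$ for which there are $1<s<s'<1+\delta$ such that $f(sz)$ and $f(s'z)$ are rational and

$$f(s'z)-f(sz)>\varepsilon(s'-s).\tag{17}$$

Equivalently, $z\in W$ if there are rationals $0<t<t'$ with

$$\mu_{t'}(z)>\frac1{1+\delta},\qquad\frac1{\mu_{t'}(z)}-\frac1{\mu_t(z)}<\frac{t'-t}{\varepsilon}.\tag{18}$$

In particular $W$ is open in $\Sigma$. It remains to show that $a\in\overline W$ and $W\subseteq O_n$.

Choose $w_m\to a$ and $\tau_m\to0^+$ such that $(f(w_m+\tau_ma)-f(w_m))/\tau_m\to f^\circ(a,a)$. By the local Lipschitz property, the direction $a$ can be replaced by $z_m=w_m/\|w_m\|$ without changing the limit. For large $m$, (17) therefore holds at $z_m$ with $s=\|w_m\|$ and $s'=s+\tau_m<1+\delta$. Necessarily $s'>1$. The inequality persists if $s$ is replaced by $\max\{s,1\}$, and then under a small perturbation which makes both values of $f$ positive and rational. Hence $z_m\in W$ and $a\in\overline W$.

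If $z\in W$, the mean value theorem gives a point $y\in[sz,s'z]$ having a subgradient of norm greater than $\varepsilon$. Since $d(y,B_{\mathbb X})<\delta$, flatness yields $d(y,A_n)<\varepsilon$, and so $d(z,A_n)<2\varepsilon$. Thus $W$ is covered by the pairwise disjoint open balls $B(a',2\varepsilon)$, $a'\in A_n$. Every connected subset of $W$ therefore has diameter at most $4\varepsilon<1/n$.

Finally let $z\in W$ and let $(y_m)$ satisfy (10). By (16), for large $m$ the inequalities (18) hold, with the same $t$ and $t'$, on the whole connected set $\{w/\|w\|:w\in[z,y_m]\}$. This set then has diameter less than $1/n$. Since $\|y_m\|\to1$, we conclude that $z\in O_n$. $\square$

Condition i) is satisfied by every space with a fundamental biorthogonal system, for example by $\ell_\infty(\Gamma)$ for every $\Gamma$ (see [10]). Indeed, by Troyanski's renorming technique, the dense subspace spanned by the system has an equivalent LUR norm [10, Theorem 2.4]. Its continuous extension to $\mathbb X$ is LUR at each nonzero point of that subspace. We do not know whether i) suffices for every admissible map on a bounded set to be a trace.

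We end with the spaces of density character $\aleph_1$, for which the problem depends on the axioms of set theory even when no uniformity is required. The space of Kunen used below served as an obstruction to related renormings in [16].

**Corollary 5.4.** *Consider the following statement: for every Banach space $\mathbb X$ of density character $\aleph_1$ and every nonempty closed subset $A$ of its unit sphere, there is a locally Lipschitz pseudoconvex function $f$ such that*

$$\operatorname{argmin}f=B_{\mathbb X}\qquad\text{and}\qquad\{x\in B_{\mathbb X}:\partial^\circ f(x)\ne\{0\}\}=A.$$

*This statement is true under Martin's Maximum and false under the continuum hypothesis. In particular, under the continuum hypothesis the renorming assumption cannot be removed from Theorem 4.3 b).*

**Proof.** Under Martin's Maximum every Banach space of density character $\aleph_1$ has a fundamental biorthogonal system [20] (see also [10]), and Theorem 5.3 applies.

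Under the continuum hypothesis, Kunen constructed a nonmetrizable scattered compact space $K$ of cardinality $\aleph_1$ such that $\mathbb X=C(K)$ is hereditarily Lindelöf in the weak topology [18, Section 7]. This space has density character $\aleph_1$, and $\mathbb X^*=\ell_1(K)$ has cardinality $\mathfrak c$.

By the Lindelöf property every closed convex subset of $\mathbb X$ is a countable intersection of closed halfspaces, so there are at most $\mathfrak c$ such subsets. A continuous quasiconvex function is determined by its rational sublevel sets, so there are at most $\mathfrak c$ such functions. On the other hand, the unit sphere contains an uncountable uniformly separated set, and hence has at least $2^{\aleph_1}>\mathfrak c$ closed subsets. Some nonempty closed $A$ therefore corresponds to no function.

For this $A$, the map equal to $N(x,B_{\mathbb X})\cap B_{\mathbb X^*}$ on $A$ and to $\{0\}$ on $B_{\mathbb X}\setminus A$ is admissible but is not a trace. $\square$
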